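# Converse Calculus Rules for Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

We determine which operators have the form $L^*ML$, with $M$ maximal monotone and $L$ linear bounded, when no qualification constraint is imposed. In every Banach space they are the operators having a convex representative that depends on one additional real parameter. Each of them is the trace on a hyperplane of a maximal monotone operator in one more dimension. In $\mathbb R^n$ they are the monotone $F_\sigma$ sets that contain the segment between any two of their points $(x,x^*),(y,y^*)$ with $\langle x-y,x^*-y^*\rangle=0$. We also characterize the sums of two maximal monotone operators: completely in $\mathbb R^n$, in reflexive spaces when one domain has non-empty interior, and in Hilbert spaces within a class containing all non-empty representable operators with bounded range. The main tool is an extension theorem with prescribed boundary values.

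*Keywords:* Maximal monotone operator, representable operator, Fitzpatrick function, sum and chain rules

*Mathematics Subject Classification:* 47H05

## 1. Introduction

In 1970 Rockafellar [11] showed that, in a reflexive space, the sum of two maximal monotone operators is maximal whenever the domain of one meets the interior of the domain of the other. Recent counterexamples of Yang [16] and Boţ [3] show that reflexivity cannot be omitted. A weaker property, representability by a convex function in the manner of Fitzpatrick [5], is preserved in every Banach space. This is the content of the following result of Voisei, which has a counterpart for sums.

**Theorem ([15, Theorem 4.1(a)]).** *Let $L:X\to Y$ be a bounded linear map between Banach spaces, and let $M:Y\rightrightarrows Y^*$ be a representable operator whose domain meets $R(L)$. Then $L^*ML$ is representable, provided that*

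$$0\in{}^{\rm ic}\big(P_YD(h_M)-R(L)\big).\tag{1}$$

Here $h_M$ is the Fitzpatrick function of $M$. Condition (1) asks that the set have closed affine hull and contain $0$ in its relative algebraic interior.

Results of this kind deduce properties of the outcome from a constraint on the data. Without a constraint, piecewise polyhedral operators in finite dimensions still behave well [6], while examples of non-maximal sums are classical. We know of no description of what can actually occur. We therefore ask the converse question:

*Which operators can be written as $L^*ML$, or as $A+B$, with $M,A,B$ maximal monotone?*

For the chain rule we answer this in every Banach space (Theorem 4.2). One can always take $Y=X\times\mathbb R$ and $Lx=(x,0)$, even if the operator was first obtained from a merely representable $M$ on a much larger space. In particular, every representable operator is the trace on a hyperplane of a maximal monotone operator.

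In reflexive spaces the answer has a geometric form. In $\mathbb R^n$ it reduces to three conditions: the graph is monotone, it is an $F_\sigma$ set, and it contains the segment between any two of its points at which the monotonicity inequality is an equality (Theorem 4.4). Thus the identity map of the rationals is the trace on a line of a maximal monotone operator in the plane. The identity map of the irrationals is not of the form $L^*ML$ for any choice of $Y$.

For sums in $\mathbb R^n$ there is one more restriction. A sum is either maximal or has values invariant under translation along a fixed line, and every operator with this invariance and the three properties above is a sum (Theorem 4.6). In infinite-dimensional Hilbert spaces the restriction disappears: for instance, every non-empty compact representable operator is a sum (Theorem 4.7 and Remark 4.8). We do not obtain a description of all sums in infinite dimensions.

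These results rest on Theorem 3.2, which extends a monotone operator over an open convex set while adding only unavoidable points on the boundary. The closest earlier results we know are of three kinds. Martínez-Legaz & Svaiter [8] proved that, in finite dimensions, representable operators are intersections of maximal monotone operators. Extension theorems such as those of Bauschke & Wang [1] control the closure of the domain, but do not prescribe the boundary values. Borwein & Yao [2] recover the boundary values of a given maximal monotone operator from its interior values. Our proof uses Svaiter's idea of passing to a self-conjugate function [13] and a maximality criterion of Marques Alves & Svaiter [7].

Section 2 collects notation and quoted results. Section 3 contains the extension theorem, and Section 4 the converse chain and sum rules.

## 2. Preliminaries

All spaces are real Banach spaces. An operator $A:X\rightrightarrows X^*$ is identified with its graph in $Z=X\times X^*$, which may be empty. Its domain and range are $D(A)$ and $R(A)$, and $P_X$ is the projection of $Z$ onto $X$. For $z=(x,x^*)$ and $w=(v,v^*)$ put

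$$p(z)=\langle x,x^*\rangle,\qquad z\cdot w=\langle x,v^*\rangle+\langle v,x^*\rangle,\qquad \|z\|=\|x\|+\|x^*\|.$$

Then

$$z\cdot z=2p(z),\qquad p(z-w)=p(z)+p(w)-z\cdot w,\qquad |z\cdot w|\le\|z\|\,\|w\|.\tag{2}$$

The operator $A$ is *monotone* if $p(z-w)\ge0$ for all $z,w\in A$. The closed unit ball of $Z$ is denoted by $\mathbb B$.

Unless the norm is mentioned, lower semicontinuity on $Z$ refers to the product of the strong topology of $X$ and the weak-star topology of $X^*$. For this topology the norm is lower semicontinuous, and the dual of $Z$ is $Z$ under the pairing $z\cdot w$. The conjugate of $f:Z\to\mathbb R\cup\{\infty\}$ is

$$f^\square(z)=\sup\{z\cdot w-f(w);\ w\in Z\},$$

and $D(f)=\{f<\infty\}$. We write $i_C$, $\sigma_C$, $N_C$ for the indicator function, support function and normal cone of a set $C$.

An operator is *representable* if it equals $\{h=p\}$ for some convex lower semicontinuous $h\ge p$, called a *representative*. The empty operator is representable. Representable operators are monotone and norm closed.

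For a non-empty monotone $A$ let

$$h_A(z)=\sup\{z\cdot a-p(a);\ a\in A\},\qquad \varphi_A=h_A^\square,\qquad \widehat A=\{\varphi_A=p\}.$$

The function $\varphi_A$ is the greatest convex lower semicontinuous function that is at most $p$ on $A$. By [15, Proposition 3.2], we have $h_A=p$ on $A$ and $\varphi_A\ge p$ on $Z$, and maximal monotone operators are representable. In particular, $\widehat A$ is the smallest representable operator containing $A$.

Call $K\subset Z$ *skew* if $p(z-w)=0$ for all $z,w\in K$. Call $T\subset Z$ *skew-convex* if it contains the segment $[z,w]$ whenever $z,w\in T$ and $p(z-w)=0$. If $K$ is skew, then $(z-a)\cdot(w-a)=0$ for $z,w,a\in K$ by (2), so $\operatorname{co}K$ is skew. By induction, a skew-convex operator contains the convex hull of each of its skew subsets.

If $\lambda_n\ge0$, $\sum\lambda_n=1$ and $\sum\lambda_n(\|z_n\|+|s_n|)<\infty$, then

$$\sum_n\lambda_ns_n-p\Big(\sum_n\lambda_nz_n\Big)=\frac12\sum_{n,m}\lambda_n\lambda_m\,(s_n+s_m-z_n\cdot z_m).\tag{3}$$

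For $s_n=p(z_n)$ the last bracket is $p(z_n-z_m)$. Hence representable operators are skew-convex.

We use two known maximality criteria. The first is a special case, after a translation, of [7, Corollary 3.2].

**Proposition 2.1.** *Let $g:Z\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, with $g\ge p$ and $g^\square\ge p$. If $P_XD(g)$ has non-empty interior, then $\{g=p\}$ is maximal monotone.*

**Proposition 2.2 ([9, 12, 18]).** *Let $X,Y$ be reflexive.*

(a) *If $L:X\to Y$ is linear bounded, $M:Y\rightrightarrows Y^*$ is maximal monotone, and $\operatorname{co}D(M)-R(L)$ is absorbing, then $L^*ML$ is maximal monotone.*

(b) *If $A,B:X\rightrightarrows X^*$ are maximal monotone and $P_XD(h_A)-P_XD(h_B)$ is absorbing, then $A+B$ is maximal monotone. This applies in particular if $\operatorname{co}D(A)-\operatorname{co}D(B)$ is absorbing.*

## 3. The Fitzpatrick function and boundary values

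The following lemma is a version of Svaiter's theorem [13, Theorem 2.4] in which no operator is given in advance.

**Lemma 3.1.** *Let $k:Z\to\mathbb R\cup\{\infty\}$ be finite somewhere and satisfy*

$$k(z)+k(w)\ge z\cdot w,\qquad z,w\in Z.\tag{4}$$

*Then there is a function $g$ with $g=g^\square\ge p$ and $k^\square\le g\le k$.*

**Proof.** Consider the functions below $k$ that satisfy (4). Taking $z=w$ shows that they all majorize $p$. The infimum of a chain of such functions again satisfies (4), so Zorn's lemma provides a minimal one, $g$. By (4), $g^\square\le g$.

Fix $z$ and let $c=\max\{g^\square(z),p(z)\}\le g(z)$. Replacing the single value $g(z)$ by $c$ preserves (4). Hence $g(z)=c$. If $c=p(z)$, then $g^\square(z)\ge z\cdot z-g(z)=c$. Thus $g^\square(z)=g(z)$ in every case. Finally, $g\le k$ gives $k^\square\le g^\square=g$. □

Suppose that $M$ is a maximal monotone extension of $S$ whose domain lies in a closed convex set $C$. Then $\widehat S\subset M$, and $M+N_C=M$ by maximality. So $M$ must contain $\widehat S+N_C$. The next theorem says when nothing more is forced on the boundary of $C$.

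**Theorem 3.2.** *Let $U\ne X$ be a non-empty open convex subset of a Banach space $X$, and let $C=\overline U$. Let $S$ be a non-empty monotone operator with $D(S)\subset C$. The following are equivalent.*

(i) *$U\subset P_XD(h_S)$.*

(ii) *$S$ has a monotone extension whose domain contains $U$.*

(iii) *$S$ has a maximal monotone extension $M$ such that $U\subset D(M)\subset C$ and*

$$Mx=\widehat Sx+N_C(x)\quad\text{for every }x\in C\setminus U.\tag{5}$$

**Proof.** Clearly (iii) implies (ii). Since $h_S\le p$ on every monotone extension of $S$, (ii) implies (i).

Assume (i). We shall displace the points of $D(h_S)$ so far in the dual variable that they become mutually compatible in the sense of (4).

Fix $a_0\in S$ and put $d(v)=\operatorname{dist}(v,X\setminus U)$. Then

$$\sigma_C(\nu)-\langle v,\nu\rangle\ge d(v)\|\nu\|,\qquad v\in U,\ \nu\in X^*.\tag{6}$$

Let $W=D(h_S)\cap(U\times X^*)$. Call a pair $(w,\nu)$, with $w=(v,v^*)\in W$ and $\nu\in X^*$, *admissible* if

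$$\sigma_C(\nu)<\infty\quad\text{and}\quad d(v)\|\nu\|\ge\|w-a_0\|^2.\tag{7}$$

If $w\in W$, $\nu\ne0$ and $\sigma_C(\nu)<\infty$, then $(w,\lambda\nu)$ is admissible for all large $\lambda$. Such a $\nu$ exists because $U\ne X$.

Let $\Sigma\subset Z\times\mathbb R$ consist of the points

$$(a,p(a)),\ \ a\in S,\qquad\text{and}\qquad \big(w+(0,\nu),\ h_S(w)+\sigma_C(\nu)\big),\ \ (w,\nu)\text{ admissible}.$$

We claim that

$$r+r'\ge\zeta\cdot\zeta'\qquad\text{for all }(\zeta,r),(\zeta',r')\in\Sigma.\tag{8}$$

For two points of the first kind this is the monotonicity of $S$. For one point of each kind it follows from $a\cdot w\le p(a)+h_S(w)$ and $a\cdot(0,\nu)\le\sigma_C(\nu)$.

Now take two admissible pairs $(w,\nu)$, $(w',\nu')$, and write $\theta=\|w-a_0\|$, $\theta'=\|w'-a_0\|$. Testing $h_S$ with $a_0$ gives

$$h_S(w)+h_S(w')-w\cdot w'\ge-(w-a_0)\cdot(w'-a_0)\ge-\theta\theta'.$$

By (6), the arithmetic-geometric mean inequality and (7),

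$$\big[\sigma_C(\nu)-\langle v',\nu\rangle\big]+\big[\sigma_C(\nu')-\langle v,\nu'\rangle\big]\ge d(v')\|\nu\|+d(v)\|\nu'\|\ge2\theta\theta'.$$

The two left-hand sides add up to $r+r'-\zeta\cdot\zeta'$. This proves (8).

Consequently $k(\zeta)=\inf\{r;\ (\zeta,r)\in\Sigma\}$ majorizes $p$ and satisfies (4). Let $g$ be given by Lemma 3.1, and set $M=\{g=p\}$. From $g\le k$ and (i) we get $S\subset M$ and $U\subset P_XD(g)$. By Proposition 2.1, $M$ is maximal monotone.

From $g\ge k^\square$ we get, for every $z=(x,x^*)$ and every admissible $(w,\nu)$,

$$g(z)\ge z\cdot w-h_S(w)+\langle x,\nu\rangle-\sigma_C(\nu).\tag{9}$$

If $x\notin C$, choose $\nu$ with $\langle x,\nu\rangle>\sigma_C(\nu)$ and use its large multiples in (9). This gives $g(z)=\infty$. Hence $D(M)\subset C$.

Next let $x\in U$. The convex function

$$\psi(v)=\inf\{g(v,v^*)-\langle x,v^*\rangle;\ v^*\in X^*\}$$

is less than $\infty$ on $U$, and $\psi(x)\ge0$. Apply the Robinson–Ursescu open mapping theorem [17, Section 1.3] to the multifunction

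$$(v^*,r)\mapsto\{v;\ g(v,v^*)-\langle x,v^*\rangle\le r\}.$$

Its graph is norm closed and convex, and its range contains $U$. So it maps some bounded set onto a neighborhood of $x$, and $\psi$ is bounded above near $x$. Thus $\psi$ has a subgradient $x^*$ at $x$, which gives

$$g(v,v^*)-\langle x,v^*\rangle\ge\langle v-x,x^*\rangle,\qquad (v,v^*)\in Z.$$

This says that $g^\square(x,x^*)\le\langle x,x^*\rangle$, so $(x,x^*)\in M$. Hence $U\subset D(M)$.

It remains to prove the inclusion "$\subset$" in (5). Let $z=(x,x^*)\in M$ with $x\in C\setminus U$, and choose a non-zero $\nu\in N_C(x)$. For positive multiples of $\nu$ the last two terms of (9) cancel. Therefore $z\cdot w-h_S(w)\le p(z)$ for *every* $w\in W$, that is,

$$(h_S+i_{U\times X^*})^\square(z)\le p(z).$$

The set $U\times X^*$ is open in $Z$ and meets $D(h_S)$. By the Fenchel–Rockafellar theorem [17, Theorem 2.8.7], the conjugate of the sum is the exact infimal convolution of the conjugates. So there is $n^*\in X^*$ with

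$$\varphi_S(x,x^*-n^*)+\sigma_C(n^*)\le\langle x,x^*-n^*\rangle+\langle x,n^*\rangle.$$

Each term on the left is at least the corresponding term on the right, so equality holds for both. This means $x^*-n^*\in\widehat Sx$ and $n^*\in N_C(x)$. □

**Corollary 3.3.** *Let $U,C$ be as in Theorem 3.2, and let $\emptyset\ne S\subset(C\setminus U)\times X^*$. Then $S$ is the restriction to $C\setminus U$ of a maximal monotone $M$ with $U\subset D(M)\subset C$ iff $S$ is monotone, $U\subset P_XD(h_S)$, and $Sx=\widehat Sx+N_C(x)$ for all $x\in C\setminus U$.*

**Proof.** Sufficiency is Theorem 3.2. Necessity follows from the implication (ii)⇒(i) and the inclusion $\widehat S+N_C\subset M$. □

## 4. Converse sum and chain rules

**Definition 4.1.** An operator $T\subset Z$ is *quasi-representable* if there is a convex lower semicontinuous $f:Z\times\mathbb R\to\mathbb R\cup\{\infty\}$ such that $f(z,r)\ge p(z)$ for all $(z,r)$ and

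$$T=\{z\in Z;\ f(z,r)=p(z)\text{ for some }r\in\mathbb R\}.\tag{10}$$

Let $J:X\to X\times\mathbb R$ be the map $Jx=(x,0)$, so that $J^*(x^*,\tau)=x^*$. For $z=(x,x^*)$ we abbreviate $((x,t),(x^*,\tau))$ to $(z;t,\tau)$.

**Theorem 4.2.** *Let $X$ be a Banach space and $T:X\rightrightarrows X^*$. The following are equivalent.*

(a) *$T$ is quasi-representable.*

(b) *$T=L^*ML$ for some Banach space $Y$, some linear bounded $L:X\to Y$, and some representable $M:Y\rightrightarrows Y^*$.*

(c) *The same holds with $M$ maximal monotone.*

(d) *$T=J^*MJ$ for a maximal monotone operator $M$ in $X\times\mathbb R$ with*

$$D(M)=\big(X\times(0,\infty)\big)\cup\big(D(T)\times\{0\}\big).$$

**Proof.** The implications (d)⇒(c)⇒(b) are clear.

(b)⇒(a). Let $h$ be a representative of $M$ and put

$$f(x,x^*,r)=\inf\{h(Lx,y^*);\ L^*y^*=x^*,\ \|y^*\|\le r\}.$$

This function is convex and majorizes $p$. By weak-star compactness the infimum is attained when finite, which gives (10).

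To check lower semicontinuity, let $(x_i,x_i^*,r_i)\to(x,x^*,r)$ be a net on which $f\le c$, with minimizers $y_i^*$. These are eventually bounded, so a subnet converges weak-star to some $y^*$. Then $L^*y^*=x^*$, $\|y^*\|\le r$ and $h(Lx,y^*)\le c$. Hence $f(x,x^*,r)\le c$.

(a)⇒(d). Let $U=X\times(0,\infty)$ and $C=\overline U$. If $T=\emptyset$, take for $M$ the subdifferential of the function equal to $-\log t$ on $U$ and to $\infty$ elsewhere.

Otherwise let $f$ be as in Definition 4.1, and put

$$F(z;0,\tau)=\inf\{f(z,r);\ |r|+\|z\|^3\le-\tau\},\qquad F(z;t,\tau)=\infty\ \text{ for }t\ne0.$$

The function $F$ is convex and majorizes the dual product. Along a convergent net in $D(F)$ the parameter $r$ is eventually bounded. As above, it follows that the infimum is attained when finite and that $F$ is lower semicontinuous. Hence

$$S=\{(z;0,\tau);\ f(z,r)=p(z)\text{ and }|r|+\|z\|^3\le-\tau\text{ for some }r\}$$

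is representable. Clearly $J^*SJ=T$.

For $t>0$, $w\in Z$ and $(z;0,\tau)\in S$ we have

$$(w;t,0)\cdot(z;0,\tau)-p(z)\le\|w\|\,\|z\|+\|z\|^2-t\|z\|^3.$$

The right-hand side is bounded above in $z$, so $h_S(w;t,0)<\infty$. Thus condition (i) of Theorem 3.2 holds in $X\times\mathbb R$.

Since $N_C(x,0)=\{0\}\times(-\infty,0]$, we have $\widehat S+N_C=S+N_C=S$. The operator $M$ given by Theorem 3.2 therefore coincides with $S$ on $X\times\{0\}$. This proves (d). □

**Corollary 4.3.** *The class of quasi-representable operators in Banach spaces is stable under sums and under $T\mapsto L^*TL$, without any qualification constraint. It is the smallest class with these properties that contains all maximal monotone operators.*

**Proof.** We have $L^*(J^*MJ)L=(JL)^*M(JL)$. Also,

$$J^*M_1J+J^*M_2J=\Lambda^*(M_1\times M_2)\Lambda,\qquad \Lambda x=(Jx,Jx),$$

and a product of representable operators is representable. Both assertions now follow from Theorem 4.2. □

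In reflexive spaces the parameter in Definition 4.1 can be replaced by a condition on the graph.

**Theorem 4.4.** *Let $T:X\rightrightarrows X^*$.*

(a) *Suppose that $X$ is reflexive. Then $T$ is quasi-representable iff it is the union of an increasing sequence of representable operators $T_n\subset n\mathbb B$ with the following property: whenever $I\subset\mathbb N$ and the points $z_n\in T_n$, $n\in I$, form a skew set,*

$$\lambda_n>0,\quad\sum_{n\in I}\lambda_n=1,\quad\sum_{n\in I}n\lambda_n<\infty\quad\Longrightarrow\quad\sum_{n\in I}\lambda_nz_n\in T.\tag{11}$$

(b) *Suppose that $\dim X<\infty$. Then $T$ is quasi-representable iff it is a monotone, skew-convex $F_\sigma$ set.*

**Proof.** (a) Let $f$ be as in Definition 4.1. Let $T_n$ be the operator with representative

$$\min_{|r|\le n}f(\cdot,r)+i_{n\mathbb B}.$$

These operators increase to $T$. For $z_n,\lambda_n$ as in (11), choose $r_n\in[-n,n]$ with $f(z_n,r_n)=p(z_n)$. By (3) and convexity, $f(z,r)=p(z)$ at every finite convex combination of the points $(z_n,r_n)$. The normalized partial sums of $\sum\lambda_n(z_n,r_n)$ converge in norm, so the same equality holds at the sum of the series. This proves (11).

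Conversely, let the $T_n$ be given. We may suppose $T\ne\emptyset$ and use only the indices with $T_n\ne\emptyset$. Put

$$Q_n=\overline{\operatorname{co}}\{(z,p(z));\ z\in T_n\}\subset Z\times\mathbb R.$$

This set is weakly compact, and its points $(z,s)$ satisfy $\|z\|\le n$ and $|s|\le n^2$. It lies in the epigraph of any representative of $T_n$. Hence $(z,p(z))\in Q_n$ implies $z\in T_n$. Moreover,

$$s+s'\ge z\cdot z'\qquad\text{for }(z,s)\in Q_n,\ (z',s')\in Q_m.\tag{12}$$

Indeed, $T$ is monotone, so (12) holds for the generating points. Both sides are affine and norm continuous in each pair separately.

Let $Q\subset Z\times\mathbb R\times\mathbb R$ be the set of all $(\sum\lambda_nq_n,\,r)$ with

$$q_n\in Q_n,\qquad\lambda_n\ge0,\qquad\sum\lambda_n=1,\qquad\sum n^3\lambda_n\le r.$$

It is convex. To see that it is norm closed, take a convergent sequence in $Q$, with data $\lambda_n^i$, $q_n^i$ and $r_i\le R$. After a diagonal extraction, $\lambda_n^i\to\lambda_n$ and $q_n^i\to q_n\in Q_n$ weakly, for each $n$. The uniform estimate

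$$\sum_{n>N}n^2\lambda_n^i\le R/N$$

shows that $\sum\lambda_n=1$ and that $\sum_n\lambda_n^iq_n^i\to\sum_n\lambda_nq_n$ weakly. By Fatou's lemma, $\sum n^3\lambda_n\le\lim r_i$. So the limit belongs to $Q$.

Define $f(z,r)=\inf\{s;\ (z,s,r)\in Q\}$. Since $|s|\le r$ on $Q$, the infimum is attained when finite, and $f$ is norm lower semicontinuous. Being convex, $f$ is also weakly lower semicontinuous, which suffices because $X$ is reflexive. By (3) and (12), $f(z,r)\ge p(z)$. For $z\in T_n$ we have $f(z,n^3)=p(z)$.

Finally, suppose $f(z,r)=p(z)$, and write $(z,p(z))=\sum\lambda_n(z_n,s_n)$ as in the definition of $Q$. Let $I=\{n;\ \lambda_n>0\}$. By (3) and (12),

$$s_n+s_m=z_n\cdot z_m\qquad\text{for all }n,m\in I.$$

Taking $m=n$ gives $s_n=p(z_n)$, so $z_n\in T_n$. The remaining equalities say that $\{z_n;\ n\in I\}$ is skew. By (11), $z\in T$. This proves (10).

(b) Necessity follows from (a), because representable operators are monotone, skew-convex and closed.

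For sufficiency, write $T$ as an increasing union of compact sets $K_n\subset n\mathbb B$. Put $T_n=\widehat{K_n}$, or $T_n=\emptyset$ if $K_n=\emptyset$. The set $\operatorname{co}\{(a,p(a));\ a\in K_n\}$ is compact, so adding $\{0\}\times\mathbb R_+$ to it gives the epigraph of $\varphi_{K_n}$. By (3), each point of $T_n$ is therefore a convex combination of a skew subset of $K_n$. Thus $K_n\subset T_n\subset T\cap n\mathbb B$.

Let $z=\sum\lambda_nz_n$ be as in (11). If $z\notin\operatorname{co}\{z_n\}$, proper separation gives a linear functional $\ell$ with $\ell(z_n)\ge\ell(z)$ for all $n\in I$, and with strict inequality for some $n$. This contradicts $\sum\lambda_n\ell(z_n)=\ell(z)$. Hence $z\in\operatorname{co}\{z_n\}\subset T$, and (a) applies. □

**Remark 4.5.** The restriction of the identity of $\mathbb R^n$ to a set $E$ is always monotone and skew-convex. It therefore has the form $L^*ML$, with $M$ maximal monotone, exactly when $E$ is an $F_\sigma$ set.

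Part (b) fails in $\ell^2$. Let $c_{00}$ be the space of finitely supported sequences. The operator $\{0\}\times c_{00}$ is monotone, convex and $\sigma$-compact. However, for any exhaustion $(T_n)$, a rapidly convergent convex series of the unit vectors violates (11).

We turn to sums. Call $T$ *cylindrical* if there is a non-zero $\nu\in X^*$ such that $Tx+\mathbb R\nu=Tx$ for all $x\in X$.

**Theorem 4.6.** *Let $X\ne\{0\}$ be a Banach space and $T:X\rightrightarrows X^*$.*

(a) *If $T$ is cylindrical and quasi-representable, then $T=A+N_H$ for a maximal monotone $A$ and a closed half-space $H$.*

(b) *Suppose that $X$ is reflexive. Then $T=A+B$ for some maximal monotone $A,B$ with $\operatorname{int}D(B)\ne\emptyset$ iff $T$ is either maximal monotone, or cylindrical and quasi-representable.*

(c) *Suppose that $\dim X<\infty$. Then $T$ is a sum of two maximal monotone operators iff it is either maximal monotone, or a cylindrical, monotone, skew-convex $F_\sigma$ set. Every finite sum of maximal monotone operators in $X$ is a sum of two.*

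**Proof.** (a) Monotonicity and invariance along $\nu$ force $\langle\cdot,\nu\rangle$ to be constant on $D(T)$. Translations preserve quasi-representability, so we may assume $D(T)\subset X_0:=\ker\nu$. Identify $X$ with $X_0\times\mathbb R$ in such a way that $\nu=(0,1)$. Then

$$T=\{(z;0,\tau);\ z\in T_0,\ \tau\in\mathbb R\},\qquad T_0=J^*TJ.$$

By Corollary 4.3, $T_0$ is quasi-representable in $X_0$. Let $A$ be the operator given by Theorem 4.2(d) for $T_0$, and let $H=X_0\times(-\infty,0]$. Then $D(A)\cap H=D(T_0)\times\{0\}$. Each value $A(x,0)$ is stable under decreasing the last coordinate, while $N_H(x,0)=\{0\}\times[0,\infty)$. Hence $A+N_H=T$.

(b) Sufficiency follows from (a) and from $T=T+0$. For necessity we use the following observation about maximal monotone $A,B$:

$$\text{if }\nu\ne0\text{ and }\langle\cdot,\nu\rangle\le0\text{ on }D(A)-D(B),\text{ then }A+B\text{ is cylindrical along }\nu.\tag{13}$$

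Indeed, at $x\in D(A)\cap D(B)$ the functional $\nu$ attains its maximum over $D(A)$ and its minimum over $D(B)$. By maximality, $Ax+\mathbb R_+\nu\subset Ax$ and $Bx-\mathbb R_+\nu\subset Bx$.

Now let $T=A+B$ be non-maximal, with $\operatorname{int}D(B)\neq\emptyset$. The convex set $\operatorname{co}D(A)-\operatorname{co}D(B)$ has non-empty interior, and by Proposition 2.2(b) this interior does not contain $0$. Separation provides $\nu$ as in (13), so $T$ is cylindrical. It is quasi-representable by Corollary 4.3.

(c) In finite dimensions the separation just used requires no interior points. The first assertion therefore follows from the proof of (b) and Theorem 4.4(b).

Suppose that $A_1+\dots+A_m$ is not maximal. Its first non-maximal partial sum is a sum of two maximal monotone operators, so it is cylindrical. Adding the remaining operators preserves this property. Corollary 4.3 and part (a) finish the proof. □

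In infinite dimensions a non-maximal sum need not be cylindrical. By a theorem of von Neumann (see [4]), the domains of two positive self-adjoint operators can meet only at $0$, and their sum is then a single point. Our last theorem determines how far this phenomenon extends among representable operators with $P_XD(h_T)=X$. That condition holds if $R(T)$ is bounded, or if $T$ has an everywhere defined monotone extension.

**Theorem 4.7.** *Let $X$ be a Hilbert space, and let $T$ be a non-empty representable operator with $P_XD(h_T)=X$. Then $T$ is a sum of two maximal monotone operators iff either $T$ is maximal monotone, or there is an infinite orthonormal sequence $(e_k)$ such that*

$$\sum_{k=1}^\infty k^2\langle x,e_k\rangle^2<\infty\qquad\text{for every }x\in D(T).\tag{14}$$

**Proof.** We identify $X^*$ with $X$.

*Necessity.* Let $T=A+B$ be non-maximal, and fix $x_0\in D(T)$. For large $n$ the sets

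$$E_n=\overline{\operatorname{co}}\,D(A\cap n\mathbb B)-\overline{\operatorname{co}}\,D(B\cap n\mathbb B)$$

are non-empty, convex and weakly compact. We have $h_A\le n^2$ on the weakly compact set $\overline{\operatorname{co}}(A\cap n\mathbb B)$, and likewise for $B$. Hence $E_n\subset P_XD(h_A)-P_XD(h_B)$.

By Proposition 2.2(b), no $E_n$ is a neighborhood of $0$. Separating $E_n$ from a point of norm at most $4^{-n}$, we obtain a unit vector $\nu_n$ with $\langle\cdot,\nu_n\rangle\le4^{-n}$ on $E_n$.

Every weak cluster point $\nu$ of $(\nu_n)$ satisfies $\langle\cdot,\nu\rangle\le0$ on $D(A)-D(B)$. If $\nu\ne0$, then (13) gives $h_T(x,x^*)=\infty$ whenever $\langle x-x_0,\nu\rangle\ne0$, contrary to $P_XD(h_T)=X$. Thus $\nu_n\to0$ weakly.

The projections of $\nu_n$ onto any finite-dimensional subspace therefore tend to $0$ in norm. So we can choose inductively indices $n_k\ge k$ and unit vectors $e_k$, orthogonal to $x_0,e_1,\dots,e_{k-1}$, with $\|e_k-\nu_{n_k}\|\le4^{-k}$. If $x\in D(T)$, then $\pm(x-x_0)\in E_n$ for large $n$. Hence, for large $k$,

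$$|\langle x,e_k\rangle|=|\langle x-x_0,e_k\rangle|\le4^{-k}(1+\|x-x_0\|).$$

This gives (14).

*Sufficiency.* If $T$ is maximal, write $T=T+0$. Assume (14). Identify $X$ with $X_0\oplus L^2(0,1)$ so that $e_k$ becomes the function $\sqrt2\sin k\pi s$. Then (14) says that

$$D(T)\subset X_0\oplus H^1_0(0,1).\tag{15}$$

We shall use an operator from Theorem 3.2 as a nonlinear boundary condition for $d/ds$. For the use of maximal monotone relations as boundary conditions, see Trostorff [14].

Let $V=X_0\oplus H^1(0,1)$. For $x=(\xi,u)\in V$ put

$$\dot x=(0,u'),\qquad\alpha(x)=u(1)-u(0),\qquad\beta(x)=\tfrac12\big(u(0)+u(1)\big).$$

Then $\langle x,\dot x\rangle=\alpha(x)\beta(x)$. Consequently the linear operators

$$B=\{(x,-\dot x);\ x\in V,\ \alpha(x)=0\},\qquad G=\big\{\big((x,\alpha(x)),(\dot x,-\beta(x))\big);\ x\in V\big\}$$

are monotone in $X$ and in $X\times\mathbb R$, respectively.

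Both are maximal, because $I+B$ and $I+G$ are onto. Indeed, the problem $x-\dot x=y$, $\alpha(x)=0$ is always solvable, since $\alpha$ does not vanish at the homogeneous solution $e^s$. The problem $x+\dot x=y$, $\alpha(x)-\beta(x)=c$ is always solvable, since $\alpha-\beta$ does not vanish at $e^{-s}$.

The operator $S=\{(z;0,0);\ z\in T\}$ is representable, and $h_S(w;t,\tau)=h_T(w)$. So Theorem 3.2 applies with $U=X\times(0,\infty)$. It gives a maximal monotone $M$ with $U\subset D(M)$ and

$$M(x,0)=Tx\times(-\infty,0],\qquad x\in X.\tag{16}$$

Since $D(G)$ meets $U$, the operator $K=M+G$ is maximal monotone by Proposition 2.2(b). Define

$$A=(J^*K^{-1}J)^{-1}=\big\{(x,x^*+\dot x);\ x\in V,\ (x^*,\beta(x))\in M(x,\alpha(x))\big\}.$$

To prove that $A$ is maximal, choose $x_j^\pm\in V$ with

$$x_j^\pm\to0\text{ in }X,\qquad\alpha(x_j^\pm)=1,\qquad\beta(x_j^\pm)=\pm j.$$

Piecewise linear functions supported near the endpoints will do. A monotone operator is locally bounded at interior points of its domain [10], so the non-empty sets $M(x_j^\pm,1)$ are uniformly bounded for large $j$. Hence the last coordinates of the points of $R(K)$ are unbounded above and below. Therefore $\operatorname{co}D(K^{-1})-R(J)=X\times\mathbb R$, and $A$ is maximal monotone by Proposition 2.2(a).

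Finally, by (16),

$$A+B=\{(x,x^*)\in T;\ x\in V,\ \alpha(x)=0,\ \beta(x)\le0\}.$$

By (15), every $x\in D(T)$ lies in $V$ and has $\alpha(x)=\beta(x)=0$. Thus $A+B=T$. □

**Remark 4.8.** Let $X$ be an infinite-dimensional Hilbert space. An orthonormal sequence tends to $0$ uniformly on compact sets, so a subsequence satisfies (14) when $D(T)$ is compact. Hence every non-empty compact representable operator is a sum of two maximal monotone operators. By contrast, Theorem 4.7 shows that the restriction of the identity to the closed unit ball is not such a sum.

Representability cannot be weakened to quasi-representability in Theorem 4.7. For a unit vector $e$, the operator $T=\{(0,\lambda e);\ 0<\lambda<1\}$ is quasi-representable by Theorem 4.4(a), has bounded range, and satisfies (14). If $T=A+B$ with $A,B$ maximal monotone, then the closed convex sets $A0$ and $B0$ would be bounded, hence weakly compact. Their sum $T0$ would then be closed, which it is not.
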